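\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Exact Conditions for Transparent Tagging under Finite Detectors and Regular Effort Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Yang, Li, and Zhu showed that a social network platform with a convex, non-decreasing payoff should report its misinformation detector's verdict unaltered. In their model, content is true or false, the detector has two outputs, and the content provider's reputation is linear in the users' belief. We determine how far this conclusion extends. We allow finitely many authenticity levels, any finite detector, and any continuous, strictly increasing reputation. Net effort costs are regular: they keep the provider's problem concave and rule out maximal effort, but need not be monotone. For a continuous, strictly increasing platform payoff, transparency is optimal for all such detectors and costs if and only if the payoff is convex, effort tilts the authenticity distribution exponentially, and the reputation satisfies two curvature conditions. When only the curvature conditions fail, we find the least factor by which reputational rewards must be scaled for transparency to match every other policy. This factor is at most $4/3$ for concave or convex reputations, and $4/3$ is sharp. For detectors with monotone likelihood ratios, we obtain a sharp trade-off between the reputation's curvature and the departure from exponential tilting.
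\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
A social network platform (SNP) cannot dictate how carefully a content provider checks a post. It can, however, run a detector on the post and attach a tag. The tag shapes the users' comments, the comments make up the provider's reputation, and concern for that reputation rewards careful work. The SNP must therefore decide how much of the detector's output the tag should reveal.

Yang, Li, and Zhu \cite{YLZ} model this decision as a persuasion game among the SNP, the provider, and the user. Their main result \cite[Theorem 2]{YLZ} is that transparent tagging, which reports the detector's output as it is, maximizes both the provider's effort and any convex, non-decreasing payoff of the SNP. The prescription is useful because it does not depend on the detector's error rates or the provider's cost. It is proved for two states, two detector outputs, and a reputation equal to the user's belief. Yet posts can be partly true, detectors return many labels, and users influence each other, which makes reputation nonlinear.

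This work removes the three restrictions and asks when transparency remains optimal for every detector and cost. Throughout, states and outputs are finite, reputation is continuous and strictly increasing, and the SNP selects among equilibria as in \cite{YLZ}. Net costs are \emph{regular}, meaning that the provider's problem is concave and maximal effort is never chosen. The model of \cite{YLZ} meets all these requirements. \textbf{The contributions} are the following.
\begin{itemize}
\item We give a necessary and sufficient condition (Theorem~\ref{thm:main}). For a continuous, strictly increasing payoff, transparency is always optimal exactly when the payoff is convex, effort tilts the state distribution exponentially, and the reputation satisfies two curvature conditions. Sufficiency also covers non-decreasing payoffs, so it contains \cite[Theorem 2]{YLZ}. When effort acts linearly, necessity uses only costs allowed in \cite{YLZ}. Otherwise it may use non-monotone net costs.
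\item For exponential tilting and such convex payoffs, we find the exact factor by which reputational rewards must grow for transparency to match every policy. It is at most $4/3$ for every concave or convex reputation, and no smaller constant works (Corollary~\ref{cor:43}). Without exponential tilting, no finite factor suffices.
\item For detectors with monotone likelihood ratios, exponential tilting can be relaxed. We identify exactly which smooth reputations keep transparency optimal for all effort technologies within a given departure from it (Theorem~\ref{thm:ordered}).
\end{itemize}

\section{Literature Review}
Bayesian persuasion \cite{KG} has been applied to misinformation with a perfect detector \cite{YLZ0}, with a noisy binary detector \cite{YLZ}, and with a noisy classifier that guides sharing decisions \cite{HMCG}. The three-player game with hidden effort is due to Boleslavsky and Kim \cite{BK}. They write the incentive constraint as an expectation over posterior beliefs and characterize the optimal signal of a given instance. We use their representation, but our question is which primitives make one policy optimal in all instances.

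The effect of information on reputational incentives is also studied under the name of career concerns. Dewatripont, Jewitt, and Tirole \cite{DJT} express the marginal incentive as a covariance with the likelihood score. They show that better information can raise or lower it, and they give monotonicity conditions under which it rises. Rodina \cite{Rod} studies the associated design problem. For a linear reputation the incentive is a product of two posterior means, and Rayo and Segal \cite{RS} show that such a product gains from pooling outcomes that the two means rank oppositely. Yildirim \cite{Yil} finds this effect in ratings of several agents, and our four-output counterexample relies on it too. The closest general transparency result is that of Saeedi and Shourideh \cite[Proposition 3]{SS}. With linear rewards, monotone ratings, monotone likelihood ratios, and a valid first-order approach, full disclosure implements the highest effort. Their indicator may be continuous and may depend on effort directly, whereas ours is finite and depends on effort through the content.

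In contrast to that result, we allow nonlinear reputations and unordered detectors, compare the SNP's payoff across equilibria with different efforts, and prove necessity as well as sufficiency. Two further connections should be noted. With two states, our curvature conditions concern the truth-adjusted welfare functions of Doval and Smolin \cite{DS}. Also, comparing a simple policy given extra resources with an optimal one is familiar from selfish routing \cite{RT}, and the elementary inequality behind our constant $4/3$ is the one used there in \cite{CSS}.

\section{Online Misinformation Circulation: A Multi-Level Persuasion Model}
This section extends the game of \cite{YLZ} and defines the sense in which transparency is to be optimal.

\subsection{The Model}
The game has the following components.
\begin{enumerate}
\item The state $\omega\in\Omega=\{\omega_1<\dots<\omega_n\}\subset[0,1]$, with $n\ge2$, is the authenticity of the post. Let $J=[\omega_1,\omega_n]$.
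\item The provider's hidden effort $\lambda\in[0,1]$ generates the state distribution $\theta(\cdot|\lambda)$, whose mean is $M(\lambda)$. We call $\theta$ the \emph{technology}.
\item The detector returns an output $y$ in a finite set $Y$ with probability $d(y|\omega)$.
\item The SNP commits to a policy $\pi(\sigma|y)$ with finitely many tags $\sigma$. \emph{Transparent tagging}, denoted by $T$, sets $\sigma=y$.
\end{enumerate}
Outputs and tags that occur in no state are discarded. We write $P_\lambda(y)$ and $P_\lambda(\sigma)$ for probabilities under effort $\lambda$, and a dot for a derivative in $\lambda$.

\textbf{The User's Utility.} The user chooses the probability $a$ of a positive comment and receives $-(a-\omega)^2$. After tag $\sigma$, the best response is the mean $m_\sigma$ of the belief $\mu_\sigma$.

\textbf{The Provider's Utility.} The provider receives $\kappa r(m_\sigma)-c(\lambda)$. Here $r$ is the reputation, $c$ is the cost of effort net of any intrinsic benefit, and $\kappa\ge1$ is the \emph{stake}. The original game has $\kappa=1$.

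\textbf{The SNP's Utility.} The SNP receives $v(m_\sigma)$. The utility $\omega\,r(a)$ of \cite{YLZ} corresponds to $v(m)=m\,r(m)$.

The following assumption is in force throughout.
\begin{assumption}\label{as}
The technology is $C^2$ on $[0,1]$. For $\lambda\in(0,1)$, it has full support and $M'(\lambda)>0$. The reputation $r:[0,1]\to[0,1]$ is continuous and strictly increasing, and $v:J\to\R$ is continuous.
\end{assumption}

\subsection{Perfect Bayesian Equilibrium}
An \emph{equilibrium} of $\pi$ at stake $\kappa$ consists of an effort $\lambda$ and beliefs $\mu_\sigma$. The beliefs obey Bayes' rule whenever $P_\lambda(\sigma)>0$, and $\lambda$ maximizes
\begin{equation}\label{eq:agent}
\ell\mapsto\kappa\sum_\sigma P_\ell(\sigma)\,r(m_\sigma)-c(\ell)
\end{equation}
over $[0,1]$ with the beliefs held fixed. The SNP's payoff is $V_\pi(\lambda)=\sum_\sigma P_\lambda(\sigma)v(m_\sigma)$. We use this notation for every $\lambda$, with the Bayesian beliefs at that $\lambda$.

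\begin{definition}
The pair $(d,c)$ is \emph{$\kappa$-regular} if $c\in C^2[0,1]$ and, for all $\lambda$,
\begin{equation}\label{eq:reg}
c''(\lambda)\ge\frac\kappa2\sum_y|\ddot P_\lambda(y)|,\quad
c'(1)>\frac\kappa2\sum_y|\dot P_1(y)|.
\end{equation}
\end{definition}
If $\sum_yz_y=0$ and $w_y\in[0,\kappa]$, then $|\sum_yz_yw_y|\le\frac\kappa2\sum_y|z_y|$. Take $w_y$ to be the expected reward after output $y$. It follows that, for a $\kappa$-regular pair, the objective \eqref{eq:agent} is concave and has a negative derivative at $1$. This holds for all policies, all beliefs, and all stakes up to $\kappa$.

\begin{definition}
Transparent tagging is \emph{$\kappa$-optimal} for $(d,c)$ if every equilibrium of every policy at stake $1$ pays the SNP no more than some equilibrium of $T$ at stake $\kappa$.
\end{definition}
Thus $1$-optimality is optimality with the SNP's preferred equilibrium, the notion used in \cite{YLZ}.

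\subsection{Affine and Exponential Technologies}
For $\lambda\in(0,1)$, the \emph{score} is $s_\lambda(\omega)=\dot\theta(\omega|\lambda)/\theta(\omega|\lambda)$. It has mean zero, and $\Cov(\omega,s_\lambda)=M'(\lambda)>0$. The technology is \emph{exponential} if $s_\lambda$ is affine in $\omega$ for every $\lambda\in(0,1)$. In that case
\begin{equation}\label{eq:exp}
s_\lambda(\omega)=b(\lambda)\,(\omega-M(\lambda)),\qquad b(\lambda)>0.
\end{equation}
Equivalently, $\theta(\omega|\lambda)\propto q(\omega)e^{t(\lambda)\omega}$ with $t'>0$. Every two-state technology is exponential. So is the technology in which a post makes $N$ claims, each independently true with probability $\lambda$, and $\omega$ is the fraction of true claims.

The technology is \emph{affine} if $\theta(\cdot|\lambda)=(1-\lambda)\theta_0+\lambda\theta_1$. A cost is \emph{standard} if it satisfies \cite[Assumption 2]{YLZ}: it is $C^2$, strictly increasing, and convex, with $c(0)=c'(0)=0$ and $c'(1)>1$. Under an affine technology, $\ddot P=0$ and $\sum_y|\dot P(y)|\le2$, so a standard cost is $1$-regular with every detector. The technology of \cite{YLZ}, given by $\Omega=\{0,1\}$ and $\theta(1|\lambda)=\lambda$, is both affine and exponential.

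\section{Content Spreading and the Provider's Incentive}
This section explains how nonlinear reputations arise and identifies the largest effort under transparency.

\subsection{Branching Processes with Imitation}
Let $\alpha_{nn}$ and $\alpha_{pn}$ be the probabilities of commenting negatively after receiving a negative and a positive comment, respectively. In the branching process of \cite[Proposition 1]{YLZ}, the limiting share of negative comments in a surviving cascade is $\alpha_{pn}/(1-\alpha_{nn}+\alpha_{pn})$. The reputation is one minus this share. Users in \cite{YLZ} ignore the comment they receive, which gives $r(m)=m$.

Suppose instead that a user copies a negative comment with probability $1-A$ and a positive one with probability $1-B$, where $A,B\in(0,1]$, and otherwise acts on the belief. Then $1-\alpha_{nn}=Am$ and $\alpha_{pn}=B(1-m)$, so
\begin{equation}\label{eq:imit}
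r(m)=\frac{Am}{Am+B(1-m)}.
\end{equation}
If a post earns credit only when two independent readers endorse it, then $r(m)=m^2$. These examples are only motivation, and our results take $r$ as given.

\subsection{Optimality Conditions}
Fix $\lambda\in(0,1)$, so that every tag has positive probability, and let $s_\sigma=\E[s_\lambda(\omega)|\sigma]$. Since $\dot P_\lambda(\sigma)=P_\lambda(\sigma)s_\sigma$, the marginal reputation from effort is
\begin{equation}\label{eq:I}
I_\pi(\lambda)=\sum_\sigma\dot P_\lambda(\sigma)r(m_\sigma)=\E[s_\sigma r(m_\sigma)],
\end{equation}
as in \cite{DJT,BK}. It is continuous on $(0,1)$. For a $\kappa$-regular pair and a stake $\kappa'\le\kappa$, concavity shows that $\lambda\in(0,1)$ is an equilibrium effort of $\pi$ if and only if $\kappa'I_\pi(\lambda)=c'(\lambda)$. Effort $1$ is never an equilibrium effort. Define
\begin{align*}
S&=\{\lambda\in(0,1):\kappa I_T(\lambda)\ge c'(\lambda)\},\\
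\bar\lambda&=\sup\,(S\cup\{0\}).
\end{align*}

\begin{proposition}[Maximum Transparent Effort]\label{prop:bar}
If $(d,c)$ is $\kappa$-regular, then $\bar\lambda\in S\cup\{0\}$, and $\bar\lambda$ is the largest equilibrium effort of $T$ at stake $\kappa$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:bar}.
\end{proof}

\section{Perfect Bayesian Equilibrium Characterization: A Convex Envelope Approach}

\subsection{Posterior Beliefs and Effort}
For every policy, $\mu_\sigma=\sum_yP_\lambda(y|\sigma)\mu_y$ on tags of positive probability, where $\mu_y$ is the belief under $T$. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
V_\pi(\lambda)\le V_T(\lambda)\quad\text{for convex }v\text{ and all }\lambda.
\end{equation}
Different policies induce different efforts, so we must also compare payoffs across efforts.

Call a detector \emph{ordered} if it has monotone likelihood ratios. That is, $Y$ can be totally ordered so that
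\[
d(y'|\omega')d(y|\omega)\ge d(y|\omega')d(y'|\omega)
\]
whenever $y<y'$ and $\omega<\omega'$. The beliefs $\mu_y$ and $\mu_{y'}$ then satisfy the same inequality. Summing it over $\omega\le\omega_i<\omega'$ shows that $\mu_{y'}$ first-order stochastically dominates $\mu_y$.

\begin{proposition}[Monotone Payoff]\label{prop:mono}
Let $v$ be non-decreasing. Then $V_T$ is continuous and non-decreasing on $[0,1]$ in each of the following cases:
\begin{enumerate}
\item[(a)] the technology is exponential;
\item[(b)] every $s_\lambda$ is non-decreasing in $\omega$ and $d$ is ordered.
\end{enumerate}
\end{proposition}
\begin{proof}
Each term $P_\lambda(y)v(m_y)$ is continuous where $P_\lambda(y)>0$ and tends to zero with $P_\lambda(y)$. Hence $V_T$ is continuous. The Bernstein polynomials of $v$ are non-decreasing and converge uniformly, so we may assume $v\in C^1$. On $(0,1)$, differentiating Bayes' rule gives $\dot m_y=\Cov(\omega,s_\lambda|y)$. Therefore
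\[
V_T'(\lambda)=\E[s_yv(m_y)]+\E\big[v'(m_y)\Cov(\omega,s_\lambda|y)\big].
\]
Similarly ordered variables have non-negative covariance. In both cases $s_\lambda$ is non-decreasing in $\omega$, so the second term is non-negative. The first term equals $\Cov(s_y,v(m_y))$. In case (a), $s_y=b(\lambda)(m_y-M(\lambda))$. In case (b), both $s_y$ and $m_y$ are non-decreasing in $y$. So the first term is non-negative too.
\end{proof}

\subsection{The Envelope Ratio}
For $M\in(M(0),M(1))$, define on $J$
\[
g_M(m)=(m-M)\,(r(m)-r(M)).
\]
This function is continuous, non-negative, and zero only at $M$. Let $\check g_M$ be its largest convex minorant on $J$. As for any continuous function on a compact interval,
\begin{equation}\label{eq:env}
\check g_M(x)=\min\{\alpha g_M(x_1)+(1-\alpha)g_M(x_2)\},
\end{equation}
where the minimum is over $x_1,x_2\in J$ and $\alpha\in[0,1]$ with $\alpha x_1+(1-\alpha)x_2=x$. In particular, $\check g_M(x)>0$ for $x\ne M$. The \emph{envelope ratio} is
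\[
K(r)=\sup_{M(0)<M<M(1)}\ \sup_{x\in J\setminus\{M\}}\frac{g_M(x)}{\check g_M(x)}\in[1,\infty].
\]
It depends on the technology only through $J$, $M(0)$, and $M(1)$.

\begin{proposition}[Size of the Ratio]\label{prop:K}
For every technology, the following hold.
\begin{enumerate}
\item[(a)] $K(r)=1$ if and only if both $(m-M(0))r(m)$ and $(m-M(1))r(m)$ are convex on $J$.
\item[(b)] If $r$ is concave or convex, then $K(r)\le4/3$.
\item[(c)] The supremum of $K(r)$ over concave $r$ is $4/3$, and so is the supremum over convex $r$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:K}.
\end{proof}

The next result shows that $K(r)$ is the most that a policy can gain in incentives under an exponential technology. Under any other technology the gain has no multiplicative bound.

\begin{proposition}[Incentive Comparison]\label{prop:inc}
Let $\kappa\ge1$. If the technology is exponential and $K(r)\le\kappa$, then $I_\pi(\lambda)\le\kappa I_T(\lambda)$ for all $d$, $\pi$, and $\lambda\in(0,1)$. Otherwise there are $\lambda_0\in(0,1)$, a detector with at most four outputs, and a policy $\pi$ such that
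\begin{equation}\label{eq:gap}
I_\pi(\lambda_0)>\kappa I_T(\lambda_0)\ge0.
\end{equation}
\end{proposition}
\begin{proof}
Suppose that the technology is exponential, and write $M=M(\lambda)$. Equations \eqref{eq:exp} and \eqref{eq:I}, together with $\E[m_\sigma]=M$, give
\begin{equation}\label{eq:Ig}
I_\pi(\lambda)=b(\lambda)\,\E[g_M(m_\sigma)].
\end{equation}
If $K(r)\le\kappa$, then Jensen's inequality yields
\begin{align*}
\E[g_M(m_\sigma)]&\le\kappa\E[\check g_M(m_\sigma)]\\
&\le\kappa\E[\check g_M(m_y)]\le\kappa\E[g_M(m_y)].
\end{align*}
This proves the first claim.

For the second claim we use the usual splitting construction \cite{KG}. Suppose $\theta(\cdot|\lambda_0)=\sum_yp_y\mu_y$ for beliefs $\mu_y$ and weights $p_y>0$. Then the detector $d(y|\omega)=p_y\mu_y(\omega)/\theta(\omega|\lambda_0)$ produces the belief $\mu_y$ with probability $p_y$ at effort $\lambda_0$.

\emph{Case 1: the technology is exponential and $K(r)>\kappa$.} By \eqref{eq:env}, there are $M=M(\lambda_0)$ and $x=\alpha x_1+(1-\alpha)x_2$ such that
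\[
\Gamma:=g_M(x)-\kappa\big[\alpha g_M(x_1)+(1-\alpha)g_M(x_2)\big]>0.
\]
Necessarily $0<\alpha<1$. Choose beliefs $\mu_1,\mu_2$ with means $x_1,x_2$. By full support, for small $\epsilon>0$ there is a belief $\mu_3$ with
\begin{equation}\label{eq:split}
\theta(\cdot|\lambda_0)=\epsilon\alpha\mu_1+\epsilon(1-\alpha)\mu_2+(1-\epsilon)\mu_3.
\end{equation}
Its mean is $x_3=M-\epsilon(x-M)/(1-\epsilon)$. By continuity of $r$,
\[
(1-\epsilon)g_M(x_3)=\epsilon\,|x-M|\,|r(x_3)-r(M)|=o(\epsilon).
\]
Let $\pi$ merge outputs $1$ and $2$ and report output $3$. By \eqref{eq:Ig}, $I_T(\lambda_0)\ge0$ and
\[
I_\pi(\lambda_0)-\kappa I_T(\lambda_0)=b(\lambda_0)\,\epsilon\Gamma+o(\epsilon),
\]
which is positive for small $\epsilon$.

\emph{Case 2: the technology is not exponential.} For some $\lambda_0$, the vectors $\mathbf 1$, $(\omega_i)_i$, and $s_{\lambda_0}$ in $\R^n$ are linearly independent. Choose $u,w\in\R^n$ whose inner products with these three vectors are $(0,1,0)$ and $(0,0,1)$, respectively. For small $\delta>0$, the four vectors
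\[
\mu_{ij}=\theta(\cdot|\lambda_0)+\delta(iu+jw),\qquad i,j\in\{-1,1\},
\]
are beliefs whose average is $\theta(\cdot|\lambda_0)$. Give each probability $1/4$. With $M=M(\lambda_0)$, output $(i,j)$ has posterior mean $M+i\delta$ and posterior score $j\delta$. Summing over $j$ in \eqref{eq:I} gives $I_T(\lambda_0)=0$. Let $\pi$ report $(-1,-1)$ and merge the other three outputs. The merged tag has probability $3/4$, mean $M+\delta/3$, and score $\delta/3$. Hence
\[
I_\pi(\lambda_0)=\frac\delta4\big[r(M+\delta/3)-r(M-\delta)\big]>0.\qedhere
\]
\end{proof}

\subsection{The Characterization}
One more step is needed to turn an advantage at a single effort into an advantage in equilibrium.

\begin{lemma}\label{lem:cost}
Fix $d$, $\pi$, $\kappa\ge1$, and $\lambda_0\in(0,1)$ with $I_\pi(\lambda_0)>0$. Let $0<\delta<1-\lambda_0$. There is a cost $c$ such that $(d,c)$ is $\kappa$-regular, $\lambda_0$ is an equilibrium effort of $\pi$ at stake $1$, and $\bar\lambda\le\lambda_0+\delta$. If \eqref{eq:gap} holds, one can arrange $\bar\lambda<\lambda_0$. If the technology is affine, $c$ can be taken standard.
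\end{lemma}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

\begin{theorem}[Characterization of Transparency]\label{thm:main}
Let Assumption~\ref{as} hold, let $\kappa\ge1$, and consider the conditions
\begin{enumerate}
\item[(C1)] the technology is exponential;
\item[(C2)] $K(r)\le\kappa$;
\item[(C3)] $v$ is convex.
\end{enumerate}

(a) Suppose that $v$ is non-decreasing and (C1)--(C3) hold. Then transparent tagging is $\kappa$-optimal for every $\kappa$-regular pair $(d,c)$. Moreover, every equilibrium effort $\lambda$ of every policy $\pi$ at stake $1$ satisfies
\[
\lambda\le\bar\lambda\quad\text{and}\quad V_\pi(\lambda)\le V_T(\bar\lambda).
\]

(b) Suppose that $v$ is strictly increasing and one of (C1)--(C3) fails. Then transparent tagging is not $\kappa$-optimal for some $\kappa$-regular pair $(d,c)$ with at most five detector outputs. If the technology is affine, $c$ can be taken standard.
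\end{theorem}
\begin{proof}
(a) Regularity gives $\lambda<1$. If $\lambda>0$, then $c'(\lambda)=I_\pi(\lambda)\le\kappa I_T(\lambda)$ by Proposition~\ref{prop:inc}, so $\lambda\in S$. Thus $\lambda\le\bar\lambda$ in all cases. By \eqref{eq:jensen} and Proposition~\ref{prop:mono},
\[
V_\pi(\lambda)\le V_T(\lambda)\le V_T(\bar\lambda).
\]
By Proposition~\ref{prop:bar}, the right side is an equilibrium payoff of $T$ at stake $\kappa$.

(b) Suppose first that (C1) or (C2) fails. Take $d,\pi,\lambda_0$ from Proposition~\ref{prop:inc}, and take $c$ from Lemma~\ref{lem:cost} with $\bar\lambda<\lambda_0$. The policy $\pi$ induces more effort than $T$ but reveals less. We weaken the detector so that the effect on effort dominates.

Let $d^\epsilon$ run $d$ with probability $\epsilon$ and otherwise return a new output $\varnothing$, independently of the state. Let $\pi^\epsilon$ report $\varnothing$ as a separate tag and otherwise follow $\pi$. Use the cost $\epsilon c$. Beliefs after the old outputs and tags are unchanged, and their probabilities are multiplied by $\epsilon$. The probability of $\varnothing$ does not depend on effort. So both sides of \eqref{eq:reg} and of every first-order condition are multiplied by $\epsilon$. The new pair is therefore $\kappa$-regular, $\lambda_0$ is an equilibrium effort of $\pi^\epsilon$ at stake $1$, and $\bar\lambda$ is unchanged.

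The posterior mean after $\varnothing$ is $M(\lambda)$. Hence $\pi^\epsilon$ earns at least
\[
(1-\epsilon)\,v(M(\lambda_0))+\epsilon\min v,
\]
while every equilibrium of $T$ at stake $\kappa$ earns at most
\[
(1-\epsilon)\,v(M(\bar\lambda))+\epsilon\max v.
\]
Since $v\circ M$ is strictly increasing, the first quantity is larger for small $\epsilon$.

If the technology is affine, $\epsilon c$ is standard except that its derivative at $1$ may be too small. Add a large multiple of $\max(\lambda-\lambda_0,0)^3$. This makes the cost standard, preserves regularity and the equilibrium at $\lambda_0$, and does not raise $\bar\lambda$.

It remains to treat the case in which (C1) holds and (C3) fails. Choose $x=\alpha x_1+(1-\alpha)x_2$ with $v(x)>\alpha v(x_1)+(1-\alpha)v(x_2)$, and choose $\lambda_0\in(0,1)$ with $M(\lambda_0)\ne x$. Use the detector given by \eqref{eq:split}, and let $\pi$ merge outputs $1$ and $2$. Then $V_\pi(\lambda_0)>V_T(\lambda_0)$, and $I_\pi(\lambda_0)>0$ by \eqref{eq:Ig}. By continuity, $V_T(\lambda_0+\delta)<V_\pi(\lambda_0)$ for some small $\delta>0$. Take the cost of Lemma~\ref{lem:cost} for this $\delta$. By Propositions~\ref{prop:bar} and~\ref{prop:mono}, every equilibrium of $T$ at stake $\kappa$ earns at most $V_T(\lambda_0+\delta)$.
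\end{proof}

Continuity of $v$ is not needed in part (a). The inequality involves $v$ at finitely many points, so $v$ can be replaced by a piecewise linear interpolant.

\begin{corollary}[Affine Technologies]\label{cor:affine}
Let $v$ be strictly increasing.
\begin{enumerate}
\item[(a)] Let $\Omega=\{0,1\}$ and $\theta(1|\lambda)=\lambda$. Transparent tagging is $1$-optimal for all finite detectors and standard costs if and only if $v$ is convex, $m\,r(m)$ is convex, and $(1-m)r(m)$ is concave.
\item[(b)] Let the technology be affine with $n\ge3$. For every $r$ and $\kappa\ge1$, transparent tagging fails to be $\kappa$-optimal for some $\kappa$-regular pair with a standard cost.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) combines Theorem~\ref{thm:main} and Proposition~\ref{prop:K}(a). For (b), an affine technology satisfies $s_{3/4}=s_{1/2}/(1+s_{1/2}/4)$, with a positive denominator. If $s_{1/2}$ is affine in $\omega$, it is strictly increasing, and so $s_{3/4}$ is a strictly concave function of $\omega$. With three or more states, (C1) therefore fails.
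\end{proof}

Theorem 2 of \cite{YLZ} is the case of Theorem~\ref{thm:main}(a) with two states, two outputs, $r(m)=m$, and $\kappa=1$. If the equation defining the maximum effort in \cite{YLZ} has several roots, $\bar\lambda$ is the largest. Corollary~\ref{cor:affine}(b) shows that the direct extension of that theorem to more states is false for every affine technology.

\begin{corollary}[Nonlinear Reputations]\label{cor:43}
Let the technology be exponential, and let $v$ be convex and non-decreasing.
\begin{enumerate}
\item[(a)] For the reputation \eqref{eq:imit} with any $A,B\in(0,1]$, transparent tagging is $1$-optimal for every $1$-regular pair. This includes the payoff $v(m)=m\,r(m)$.
\item[(b)] For any concave or convex $r$, transparent tagging is $\frac43$-optimal for every $\frac43$-regular pair. If $v$ is strictly increasing, no smaller constant works for all concave $r$, or for all convex $r$.
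\end{enumerate}
\end{corollary}
\begin{proof}
For \eqref{eq:imit}, $r'=AB/(Am+B(1-m))^2$. So $m^2r'$ is increasing and $(1-m)^2r'$ is decreasing. The identities
\[
(mr)''=\frac{(m^2r')'}{m},\qquad((1-m)r)''=\frac{((1-m)^2r')'}{1-m}
\]
show that $mr$ is convex and $(1-m)r$ is concave. Thus $(m-M)r=(1-M)mr-M(1-m)r$ is convex for all $M\in[0,1]$, and $K(r)=1$. Both parts now follow from Theorem~\ref{thm:main} and Proposition~\ref{prop:K}.
\end{proof}

With two states, \eqref{eq:imit} is the posterior of an observer who holds a different prior. The incentive comparison for that special case can also be read from the theorem of Kartik, Lee, and Suen \cite{KLS}.

Theorem~\ref{thm:main}(a) also covers one case of unknown error rates, a question raised in \cite{YLZ}. Suppose that detector $d_k$ is drawn from a finite list with commonly known probability $p_k$, independently of the state. Suppose that only the SNP learns $k$, after it has committed, and that it communicates only through the tag. This is the single detector $d((k,y)|\omega)=p_kd_k(y|\omega)$. Under the hypotheses of part (a) with $\kappa=1$, it is optimal to display both the output and the identity of the detector.

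\subsection{Ordered Detectors}
The necessity of (C1) relies on detectors that need not be ordered. For ordered detectors, it can be traded against the curvature of $r$. Consider the slopes of the score,
\[
\frac{s_\lambda(\omega_{i+1})-s_\lambda(\omega_i)}{\omega_{i+1}-\omega_i},\qquad 1\le i<n.
\]
The technology has \emph{spread at most $\rho$} if, for each $\lambda\in(0,1)$, these slopes are non-negative and the largest is at most $\rho$ times the smallest. For $\rho=\infty$ we require only non-negativity. Spread at most $1$ means that the technology is exponential.

\begin{theorem}[Ordered Detectors]\label{thm:ordered}
Let $1\le\rho\le\infty$, and let $r$ be $C^2$ with $r'>0$ on $(0,1)$. The following are equivalent.
\begin{enumerate}
\item[(i)] For all $m\in(0,1)$,
\begin{equation}\label{eq:rho}
-\frac{2}{\rho\,m}\le\frac{r''(m)}{r'(m)}\le\frac{2}{\rho\,(1-m)}.
\end{equation}
\item[(ii)] Transparent tagging is $1$-optimal for every finite $\Omega$, every technology with spread at most $\rho$, every convex non-decreasing $v$, and every $1$-regular pair with an ordered detector.
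\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ordered}.
\end{proof}

For $\rho=\infty$, condition \eqref{eq:rho} says that $r$ is affine. The incentive comparison in that case is the counterpart of the known results \cite{DJT,RS,SS}. Theorem~\ref{thm:ordered} shows that monotone likelihood ratios alone tolerate no curvature in the reputation, and it gives the exact curvature tolerated at each finite spread.

\section{Numerical Studies}
This section illustrates the failure of (C1) and of (C2) with two examples that can be checked by hand.

\subsection{Three Authenticity Levels}
Keep the utilities of \cite{YLZ}, namely $r(m)=m$ and $v(m)=m^2$, at stake $1$. Let $\Omega=\{0,\frac12,1\}$ and $\theta(\cdot|\lambda)=(1-\lambda,\frac\lambda2,\frac\lambda2)$, and use the standard cost $c(\lambda)=0.6\lambda^3$. The detector reports the state correctly, except that it reports state $0$ as state $1$ with probability $1/4$. Then
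\[
I_T(\lambda)=\frac14+\frac{\lambda}{2(1+\lambda)},\qquad
V_T(\lambda)=\frac\lambda8+\frac{\lambda^2}{1+\lambda}.
\]
The ratio $I_T(\lambda)/\lambda^2$ is decreasing, and $I_T(0.48)<0.413<c'(0.48)$. So every transparent equilibrium has effort below $0.48$ and payoff below $0.216$.

Now merge the outputs $\frac12$ and $1$. This policy has $I_\pi(\lambda)=9\lambda/(4+12\lambda)$, so $I_\pi(0.5)=0.45=c'(0.5)$. It implements effort $0.5$ and earns $\frac58\cdot(\frac35)^2=0.225$. The coarser tag gives both more effort and a higher payoff.

\subsection{A Quadratic Reputation}
Take the two-state technology of \cite{YLZ} and $r(m)=m^2$. Then $g_M(m)=M^3\gamma(m/M)$, where
\[
\gamma(x)=(1-x)^2(1+x)=1-\tfrac54x+x(x-\tfrac12)^2.
\]
The convex envelope of $\gamma$ is $1-\frac54x$ on $[0,\frac12]$ and $\gamma$ itself beyond $\frac12$. On $(0,\frac12)$, the ratio of $\gamma$ to its envelope is stationary only when $5x^2-6x+1=0$, that is, at $x=\frac15$. Hence $K(r)=0.768/0.75=1.024$. By Theorem~\ref{thm:main} with $v(m)=m^3$, transparency is not always optimal. A stake larger by $2.4\%$ suffices for all pairs that are regular at that stake, and no smaller increase does.

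\section{Conclusion}
For finite detectors, regular costs, and strictly increasing payoffs, we have characterized when transparent tagging is optimal in every instance. The binary result of \cite{YLZ} holds because two-state technologies are exponential and a linear reputation has envelope ratio one. Under exponential tilting and convex payoffs, a concave or convex reputation is offset by raising the stake by at most one third. This bound concerns the stake, not the ratio of payoffs.

Three cases lie outside our results. We do not treat providers whose problem is not concave. For non-affine technologies, we have not shown that the conditions remain necessary when only increasing costs are allowed. Finally, we do not treat a provider who knows error rates that the users do not.

\appendices

\section{Proof of Proposition \ref{prop:bar}}\label{app:bar}
\begin{proof}
Every equilibrium effort of $T$ at stake $\kappa$ lies in $S\cup\{0\}$. It suffices to show that $\bar\lambda$ is one of them. Since $|I_T(\lambda)|\le\frac12\sum_y|\dot P_\lambda(y)|$, regularity gives $\kappa I_T<c'$ near $1$.

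If $S$ is nonempty, then $0<\bar\lambda<1$. Continuity gives $\kappa I_T(\bar\lambda)=c'(\bar\lambda)$, so $\bar\lambda$ is an equilibrium effort.

If $S$ is empty, choose $\lambda_k\downarrow0$ along which every belief $\mu_y$ converges. The limiting beliefs obey Bayes' rule at effort $0$ whenever $P_0(y)>0$. Passing to the limit in $\kappa I_T(\lambda_k)<c'(\lambda_k)$ shows that, under these beliefs, \eqref{eq:agent} has a non-positive derivative at $0$. By concavity, $\bar\lambda=0$ is an equilibrium effort.
\end{proof}

\section{Proof of Proposition \ref{prop:K}}\label{app:K}
\begin{proof}
(a) We have $K(r)=1$ if and only if every $g_M$ is convex. The function $g_M$ differs from $(m-M)r(m)$ by an affine function of $m$. Moreover, $(m-M)r(m)$ is affine in $M$, and convexity in $m$ is preserved by limits and convex combinations. So convexity for all $M\in(M(0),M(1))$ is equivalent to convexity at the two endpoints.

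(b) Fix $M$ and shift it to the origin. Write $\phi(x)=r(M+x)-r(M)$ and $g(x)=x\phi(x)$ on $J-M$. Replacing $\phi(x)$ by $-\phi(-x)$ reflects $g$ and exchanges convexity and concavity. We may therefore assume that $\phi$ is concave. At the endpoints of the interval, $\check g=g$ by \eqref{eq:env}. For each interior $z\ne0$, we exhibit an affine minorant $h$ of $g$ with $h(z)\ge\frac34g(z)$.

Let $z>0$, and set $h(x)=\phi(z)(x-z/4)$, so that $h(z)=\frac34g(z)$. For $x\le0$, we have $h(x)<0\le g(x)$. For $x\ge z$, monotonicity gives $g(x)\ge x\phi(z)\ge h(x)$. For $0\le x\le z$, concavity gives $\phi(x)\ge x\phi(z)/z$, and so
\[
g(x)-h(x)\ge\frac{\phi(z)}{z}\Big(x-\frac z2\Big)^2\ge0.
\]

Let $z<0$, and let $p\ge0$ be a supergradient of $\phi$ at $z$. Set $h(x)=x\phi(z)+pz(x-z)$, so that $h(z)=g(z)$. For $x\ge0$, both terms of $h$ are non-positive. For $x\le0$,
\[
g(x)\ge x\big[\phi(z)+p(x-z)\big]=h(x)+p(x-z)^2\ge h(x).
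\]
Hence $\check g\ge\frac34g$ everywhere.

(c) Fix $M$, let $L=\omega_n-M>0$, and take $0<\tau<L$. Let $\phi(x)=\min(x,\tau)+\tau^2x$. An increasing affine transformation of $\phi(m-M)$ is a concave reputation satisfying Assumption~\ref{as}, and the transformation does not change $g/\check g$. We have $\tau=(1-w)\frac\tau2+wL$ with $w=\tau/(2L-\tau)$. As $\tau\to0$, $g(\tau)=\tau^2(1+o(1))$, while
\[
\check g(\tau)\le(1-w)g(\tau/2)+wg(L)=\tau^2\big(\tfrac14+\tfrac12+o(1)\big).
\]
Together with (b), this shows that the supremum is $4/3$. The reflected construction, with $L=M-\omega_1$, treats convex reputations.
\end{proof}

\section{Proof of Lemma \ref{lem:cost}}\label{app:cost}
\begin{proof}
Write $I=I_\pi(\lambda_0)>0$ and $C=\max_\lambda\frac\kappa2\sum_y|\dot P_\lambda(y)|$, so that $\kappa I_T\le C$. If \eqref{eq:gap} holds, first decrease $\delta$ until $\kappa I_T<I$ on $[\lambda_0,\lambda_0+\delta]$. For $N\ge2$, set $c(0)=0$ and
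\[
c'(\lambda)=\begin{cases}I\,(\lambda/\lambda_0)^N&\text{if the technology is affine,}\\ I+N(\lambda-\lambda_0)&\text{otherwise.}\end{cases}
\]
For large $N$, the first inequality in \eqref{eq:reg} holds and $c'>\max(C,1)$ on $[\lambda_0+\delta,1]$. So the pair is $\kappa$-regular, $\bar\lambda\le\lambda_0+\delta$, and $c$ is standard in the affine case. Since $c'(\lambda_0)=I$, the effort $\lambda_0$ is an equilibrium effort of $\pi$ at stake $1$.

Under \eqref{eq:gap}, we also have $c'\ge I>\kappa I_T$ on $[\lambda_0,\lambda_0+\delta]$. Thus $S$ does not meet $[\lambda_0,1)$. Since $\bar\lambda\in S\cup\{0\}$, we conclude that $\bar\lambda<\lambda_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:ordered}}\label{app:ordered}
\begin{proof}
\emph{(i) implies (ii).} Fix $\lambda\in(0,1)$, and let $b\ge0$ be the smallest slope of $s_\lambda$. For a belief $\mu$, let $m=\E_\mu[\omega]$, $s=\E_\mu[s_\lambda]$, and $G(\mu)=s\,r(m)$. We first claim that, when $0<m<1$,
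\begin{equation}\label{eq:key}
2b\,r'(m)+s\,r''(m)\ge0.
\end{equation}
If $\rho=\infty$, then $r''=0$ and the claim is immediate. Otherwise, $s_\lambda(\omega_1)\le0\le s_\lambda(\omega_n)$ and all slopes are at most $\rho b$. So $-\rho b(1-\omega)\le s_\lambda(\omega)\le\rho b\,\omega$. Averaging gives $-\rho b(1-m)\le s\le\rho b\,m$, and \eqref{eq:key} follows from \eqref{eq:rho}.

Now let $\mu'$ stochastically dominate $\mu$, and let $\Delta m$ and $\Delta s$ be the increments from $\mu$ to $\mu'$. Both $\omega$ and $s_\lambda(\omega)-b\omega$ are non-decreasing, so $\Delta m\ge0$ and $\Delta s\ge b\,\Delta m$. If $\Delta m=0$, then $G$ is affine on the segment from $\mu$ to $\mu'$. Otherwise its second derivative in the interior of the segment is
\[
2\,\Delta s\,\Delta m\,r'+s\,(\Delta m)^2r''\ge(\Delta m)^2(2br'+sr'')\ge0.
\]
Hence $G$ is convex on the segment.

For an ordered detector, the beliefs $\mu_y$ form a chain under stochastic dominance. In any mixture of them, the highest belief dominates the normalized mixture of the others. Splitting off the highest belief and using induction gives
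\[
G(\mu_\sigma)\le\sum_yP_\lambda(y|\sigma)G(\mu_y).
\]
By \eqref{eq:I}, $I_\pi(\lambda)\le I_T(\lambda)$. The proof of Theorem~\ref{thm:main}(a) now applies with $\kappa=1$, using case (b) of Proposition~\ref{prop:mono}.

\emph{(ii) implies (i).} Suppose that \eqref{eq:rho} fails at $x\in(0,1)$. If $\rho=\infty$, it also fails for some finite $\rho$, so we may take $\rho$ finite. We use three states and
\[
\theta(\omega|\lambda)\propto q(\omega)\,e^{(\lambda-1/2)f(\omega)},
\]
with $f$ strictly increasing. The score is $f-\E_\lambda[f]$, and Assumption~\ref{as} holds. Let the detector be perfect, hence ordered. Then $I_T(\frac12)=\Cov_q(f,r(\omega))>0$.

If the left inequality fails, then $2r'(x)+\rho x\,r''(x)<0$. For small $\delta>0$, take
\begin{gather*}
\Omega=\{0,x,x+\delta\},\quad q=(1-2\delta,\delta,\delta),\\
f=(0,\ \rho x,\ \rho x+\delta).
\end{gather*}
The slopes of the score are $\rho$ and $1$. Since $\E_q[f]=O(\delta)$, the function $H(t)=(f(x)-\E_q[f]+t)\,r(x+t)$ is strictly concave on $[-\delta,\delta]$ for small $\delta$. Let $\pi$ merge the two highest states. Then
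\[
I_\pi(\tfrac12)-I_T(\tfrac12)=\delta\,\big[2H(\delta/2)-H(0)-H(\delta)\big]>0.
\]

If the right inequality fails, then $2r'(x)-\rho(1-x)r''(x)<0$. Take
\begin{gather*}
\Omega=\{x-\delta,x,1\},\quad q=(\delta,\delta,1-2\delta),\\
f=(-\rho(1-x)-\delta,\ -\rho(1-x),\ 0).
\end{gather*}
The slopes are $1$ and $\rho$, and $H$, defined by the same formula, is again strictly concave on $[-\delta,\delta]$ for small $\delta$. Merging the two lowest states raises the incentive by $\delta[2H(-\delta/2)-H(-\delta)-H(0)]>0$.

In both cases \eqref{eq:gap} holds with $\kappa=1$ and $\lambda_0=\frac12$. Lemma~\ref{lem:cost} gives a $1$-regular pair for which $\pi$ implements $\frac12$ while $\bar\lambda<\frac12$. For $v(m)=m$, the SNP's payoff is $M(\lambda)$, which is strictly increasing. So transparent tagging is not $1$-optimal.
\end{proof}

\end{document}
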